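\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Global Stability and Asymptotic Gain Characterize Input-to-State Stability for $C^{1,\alpha}$ Systems with Memory, but Not for $C^1$ Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For ordinary differential equations, input-to-state stability (ISS) and integral ISS (iISS) can be deduced from stability and the asymptotic behavior of individual solutions. Whether this remains true for time-delay systems has been an open question. We prove that global stability and the asymptotic gain property imply ISS if, on bounded sets, the right-hand side is Lipschitz and has a continuous state derivative that is H\"older in the state. No convexity in the input is needed. The result also covers semilinear equations with a compact semigroup and finite-dimensional inputs. The implication fails for a globally Lipschitz $C^1$ system with one delay. If global stability is weakened to zero-input stability, it fails for a $C^\infty$ system, which also disproves the asymptotic characterization of iISS. For robustly forward complete input-affine systems, the asymptotic criterion for iISS is valid exactly for those energy gains that are $O(s)$ at the origin.
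\end{abstract}

\section{Introduction}

Input-to-state stability (ISS) requires one decay estimate that is valid for all inputs at once. For locally Lipschitz ordinary differential equations, Sontag and Wang \cite{SW} proved that this uniformity is automatic. ISS follows from global stability together with the asymptotic gain property, which only bounds the limit superior of each solution separately. Global stability can even be weakened to stability of the unforced system. This superposition theorem is a standard step in small-gain arguments \cite{DRW}. Its counterpart for integral ISS (iISS) is due to Angeli, Ingalls, Sontag and Wang \cite{AISW}. It states that a forward complete system is iISS if it is globally asymptotically stable without input and no input of finite energy makes a solution diverge.

Much less is known for systems with memory. Mironchenko and Wirth \cite{MW} characterized ISS in infinite dimensions by a \emph{uniform} limit property, and showed that nonuniform properties do not suffice for general systems. A related superposition theorem is used in \cite{MWCB} to derive Lyapunov--Krasovskii conditions. For delay systems without inputs, uniformity is automatic under robust forward completeness \cite{KPCW} and can fail without it \cite{MH}. For delay systems with inputs, the solution-based characterizations of ISS and iISS are listed as open in \cite[Sections 8.4 and 8.6]{survey}; see also \cite{MWcdc}. Recently, Wang, Li and Ren \cite{WLR} stated an asymptotic characterization of iISS for hybrid systems with memory under a convexity hypothesis. Their passage from individual solutions to uniform bounds rests on a lemma that is justified only informally. That passage is the subject of this paper.

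Lack of compactness is not the main difficulty, since bounded histories become equicontinuous after one delay interval. The difficulty is that a limit of solutions is driven by a relaxed (measure-valued) input, about which the hypotheses say nothing. In finite dimensions, every relaxed solution can be followed forever by an ordinary solution with a nearby initial state \cite{ISW}. The proof solves the equation backward in time, which is impossible for delay equations. For hybrid systems, which are not reversible either, the superposition theorem is known to fail without convexity \cite{CT}.

The contributions are as follows. First, we prove that global stability and asymptotic gain imply ISS, without convexity, when the state derivative of the right-hand side is H\"older continuous on bounded sets. The key is a relaxation theorem for compact maps that need not be invertible. It selects \emph{one} relaxed solution, along which volumes of a suitable dimension grow at nearly the maximal rate, and shows that an ordinary solution can follow it forever. Second, we show by counterexamples that H\"older continuity cannot be weakened to continuity, and that global stability cannot be weakened to zero-input stability. The second counterexample also refutes the delay version of the theorem of \cite{AISW}. Third, for robustly forward complete input-affine systems, we determine the energy gains for which that theorem survives. Our positive results concern systems without jumps.

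Section 2 introduces the systems and the stability notions. Section 3 states the main results and proves the positive ones. Section 4 constructs the counterexamples, and Section 5 concludes.

\section{Preliminaries}

The classes $\K$, $\K_\infty$ and $\mathcal{KL}$ of comparison functions are the usual ones. Let $(E,|\cdot|)$ be a real Banach space, let $\Delta\ge0$, and let $\X:=C([-\Delta,0];E)$ carry the maximum norm $\|\cdot\|$. The history of a function $x$ at time $t$ is $x_t(s):=x(t+s)$, $s\in[-\Delta,0]$. An \emph{input} is a measurable, essentially bounded function $u:[0,\infty)\to\R^m$. Its $L^\infty$ and $L^1$ norms are $\|u\|_\infty$ and $\|u\|_1$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Systems with Memory}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=\mathcal Ax(t)+f(x_t,u(t)),\qquad x_0=\varphi\in\X .
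\end{equation}
Throughout, $\mathcal A$ generates a strongly continuous semigroup $e^{t\mathcal A}$ on $E$ that is compact for $t>0$. The map $f:\X\times\R^m\to E$ is Lipschitz on bounded sets, and $f(0,0)=0$. Solutions are mild solutions. They are unique and can be continued as long as they stay bounded. We write $x_t(\varphi,u)$ when the data matter.

The main case is $E=\R^n$ and $\mathcal A=0$, which is the class of time-delay systems in \cite{survey}. Reaction--diffusion equations on smooth bounded domains, posed in spaces of continuous functions, are another case. System \eqref{sys} is \emph{input-affine} if $f(\varphi,\cdot)$ is affine for each $\varphi$.

The next assumption is imposed only where stated.

\begin{assumption}\label{hol}
The Fr\'echet derivative $Df$ of $f$ with respect to $\varphi$ exists and is continuous on $\X\times\R^m$. For each $R>0$ there are $L>0$ and $\alpha\in(0,1]$ such that
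\[
\|Df(\varphi,v)-Df(\psi,v)\|\le L\|\varphi-\psi\|^\alpha
\quad\text{whenever }\|\varphi\|,\|\psi\|,|v|\le R .
\]
\end{assumption}

For $E=\R^n$, this holds if $f$ is a $C^2$ function of the input and of finitely many bounded linear functionals of the history, such as discrete or distributed delays.

Let $U\subset\R^m$ be compact and let $h>0$. A \emph{relaxed input} on $[0,h]$ is a measurable family $\mu=(\mu_t)$ of probability measures on $U$. The corresponding \emph{relaxed solution} is obtained by replacing $f(x_t,u(t))$ in \eqref{sys} by $\int f(x_t,v)\,\mu_t(dv)$. Ordinary inputs are identified with families of Dirac measures. Convergence of relaxed inputs means convergence of $\int_0^t\!\int g(s,v)\,\mu_s(dv)\,ds$ for all $t\le h$ and all continuous real functions $g$. With this topology, the relaxed inputs form a compact metrizable space $\Lambda(U,h)$, in which the ordinary $U$-valued inputs are dense \cite[Chapter IV]{Warga}.

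\subsection{Stability Notions}

Each property below includes the existence, for all $t\ge0$, of the solutions that it concerns.

\begin{definition}
System \eqref{sys} is \emph{ISS} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\K$ such that all solutions satisfy
\[
\|x_t\|\le\beta(\|\varphi\|,t)+\gamma(\|u\|_\infty),\qquad t\ge0 .
\]
It is \emph{iISS} if the same holds with $\|u\|_\infty$ replaced by $\int_0^t\rho(|u(s)|)\,ds$ for some $\rho\in\K$.
\end{definition}

\begin{definition}
System \eqref{sys} is
\begin{enumerate}
\item \emph{globally stable} if there is $a\in\K_\infty$ such that $\|x_t\|\le a(\|\varphi\|)+a(\|u\|_\infty)$ for all solutions and all $t\ge0$;
\item \emph{uniformly bounded} if $\sup\{\|x_t\|:t\ge0,\ \|\varphi\|\le R,\ \|u\|_\infty\le R\}$ is finite for each $R$;
\item \emph{robustly forward complete} if the same supremum, restricted to $t\le R$, is finite for each $R$;
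\item \emph{0-input stable} if $\sup_{t\ge0}\|x_t(\varphi,0)\|\to0$ as $\|\varphi\|\to0$;
\item \emph{0-GAS} if it is 0-input stable and $x_t(\varphi,0)\to0$ for every $\varphi$.
\end{enumerate}
\end{definition}

\begin{definition}
System \eqref{sys} has the \emph{asymptotic gain property} if there is $\gamma\in\K$ such that every solution satisfies
\[
\limsup_{t\to\infty}\|x_t\|\le\gamma(\|u\|_\infty).
\]
It has the \emph{limit property} if the same holds with $\inf_{t\ge0}$ in place of $\limsup_{t\to\infty}$.
\end{definition}

In the last definition, the time that a solution needs may depend arbitrarily on $\varphi$ and $u$. For $\sigma\in\K$, the \emph{$\sigma$-energy} of an input is $\int_0^\infty\sigma(|u(t)|)\,dt$.

\section{Main Results}

\begin{theorem}\label{main}
Let Assumption \ref{hol} hold. The following statements are equivalent.
\begin{enumerate}[label=\Roman*.]
\item System \eqref{sys} is ISS.
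\item It is globally stable and has the asymptotic gain property.
\item It is globally stable and has the limit property.
\item It is uniformly bounded, is 0-input stable, and has the limit property.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications I$\Rightarrow$II$\Rightarrow$III$\Rightarrow$IV follow from the definitions. The implication IV$\Rightarrow$I is proved in Sections \ref{s31} and \ref{s32}.
\end{proof}

Unlike in finite dimensions, neither the smoothness assumption nor the uniform boundedness can be dropped.

\begin{theorem}\label{counter}
Among the systems $\dot x(t)=F(x(t),x(t-1),u(t))$ with scalar input, $F$ globally Lipschitz and $F(0,0,0)=0$, there are the following two.
\begin{enumerate}
\item A system on $\R^9$ with $F\in C^1$ that is globally stable and has the asymptotic gain property, but is not ISS.
\item A system on $\R^5$ with $F\in C^\infty$ that is 0-GAS and has the asymptotic gain property, but is neither ISS nor iISS. For every $\sigma\in\K$, all its solutions with inputs of finite $\sigma$-energy converge to zero.
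\end{enumerate}
\end{theorem}

Both systems are robustly forward complete, because they are globally Lipschitz. The mechanism is therefore different from that of \cite{MH}. For iISS, even affine dependence on the input does not restore the finite-dimensional theorem in full.

\begin{theorem}\label{iiss}
For $\sigma\in\K$, the following statements are equivalent.
\begin{enumerate}
\item $\limsup_{s\to0^+}\sigma(s)/s<\infty$.
\item An input-affine system \eqref{sys} is iISS whenever it is robustly forward complete, is 0-GAS, and satisfies $\liminf_{t\to\infty}\|x_t\|<\infty$ for all initial states and all inputs of finite $\sigma$-energy.
\end{enumerate}
\end{theorem}

The implication 1$\Rightarrow$2 is proved in Section \ref{s33}. Its converse and Theorem \ref{counter} are proved in Section \ref{s4}.

\subsection{Proof of IV$\Rightarrow$I}\label{s31}

We first state the relaxation theorem. Let $X$ be a real Banach space and $\Lambda$ a compact metric space. A continuous map $\Phi:X\times\Lambda\to X$ is called \emph{regular} if it has the following properties.
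\begin{enumerate}[label=(R\arabic*)]
\item Each $\Phi(\cdot,\lambda)$ is Fr\'echet differentiable, and $(x,\lambda)\mapsto D\Phi(x,\lambda)z$ is continuous for each $z\in X$.
\item For each bounded $Y\subset X$, the sets $\Phi(Y\times\Lambda)$ and $\{D\Phi(x,\lambda)z:x\in Y,\ \lambda\in\Lambda,\ \|z\|\le1\}$ are relatively compact.
\item For each bounded $Y\subset X$ there are $L,\alpha>0$ such that, for $x\in Y$, $\lambda\in\Lambda$ and $\|z\|\le1$,
\[
\|\Phi(x+z,\lambda)-\Phi(x,\lambda)-D\Phi(x,\lambda)z\|\le L\|z\|^{1+\alpha}.
\]
\end{enumerate}
An \emph{orbit} is a finite or infinite sequence $(x_k,\lambda_k)$, $k=0,1,\dots$, with $x_{k+1}=\Phi(x_k,\lambda_k)$.

\begin{theorem}\label{relax}
Let $\Phi$ be regular and let $\Lambda_0$ be dense in $\Lambda$. Suppose that a closed bounded set $S\subset X\times\Lambda$ contains arbitrarily long orbits. Then every open set $O\supset S$ contains an infinite orbit with $\lambda_k\in\Lambda_0$ for all $k$.
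\end{theorem}

Theorem \ref{relax} is proved in Section \ref{s32}. The next lemma makes it applicable to \eqref{sys}.

\begin{lemma}\label{reg}
Let \eqref{sys} be robustly forward complete, let $U$ be compact, and let $h>\Delta$.
\begin{enumerate}
\item Relaxed solutions exist on $[0,h]$ and depend continuously, in the maximum norm, on $(\varphi,\mu)\in\X\times\Lambda(U,h)$. The map $\Phi(\varphi,\mu):=x_h(\varphi,\mu)$ sends bounded sets to relatively compact sets.
\item Under Assumption \ref{hol}, $\Phi$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\varphi^j,\mu^j)\to(\varphi,\mu)$, and suppose that the corresponding solutions $x^j$ and $x$ have a common bound on $[0,t_1]$. Gronwall's inequality bounds $\max|x^j-x|$ by $C(\|\varphi^j-\varphi\|+\max_{t\le t_1}|I_j(t)|)$, where
\[
I_j(t):=\int_0^t\!\!\int e^{(t-s)\mathcal A}f(x_s,v)\,(\mu^j_s-\mu_s)(dv)\,ds .
\]
The integrand is continuous on a compact set of triples $(t,s,v)$, so the functions $I_j$ are equicontinuous. For fixed $t$, the integrand is a uniform limit of finite sums of continuous real functions times fixed vectors, so $I_j(t)\to0$. Hence $x^j\to x$ uniformly.

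Apply this first with ordinary inputs $\mu^j$. It shows that relaxed solutions obey the bounds given by robust forward completeness, and therefore exist on $[0,h]$. Applied to general $\mu^j$, it then gives continuity.

For $\varphi$ in a bounded set, the solutions have the form
\begin{equation}\label{mild}
x(t)=e^{t\mathcal A}x(0)+\int_0^te^{(t-s)\mathcal A}g(s)\,ds
\end{equation}
with $x(0)$ and $g$ uniformly bounded. On $[h-\Delta,h]$ these functions are equicontinuous, since a compact semigroup is norm continuous for $t>0$ \cite[Section 2.3]{Pazy}. Their values form a totally bounded set, since $x(t)=e^{\varepsilon\mathcal A}x(t-\varepsilon)+O(\varepsilon)$ for small $\varepsilon>0$. The Arzel\`a--Ascoli theorem completes item 1.

For item 2, let $\zeta$ solve
\[
\dot\zeta(t)=\mathcal A\zeta(t)+\int Df(x_t,v)\zeta_t\,\mu_t(dv),\qquad\zeta_0=z,\quad\|z\|\le1 .
\]
Let $\tilde x$ be the solution with data $(\varphi+z,\mu)$. Gronwall's inequality gives $|\tilde x-x|\le C\|z\|$ and $|\zeta|\le C\|z\|$. By Assumption \ref{hol}, $\tilde x-x-\zeta$ solves the equation for $\zeta$ with zero initial state and a forcing term bounded by $C\|z\|^{1+\alpha}$. This yields $D\Phi(\varphi,\mu)z=\zeta_h$ and (R3). The function $\zeta$ has the form \eqref{mild}, which gives (R2). Finally, (R1) follows from the continuity argument above, with $Df(x_s,v)\zeta_s$ in place of $f(x_s,v)$, because $Df(x^j_s,v)\to Df(x_s,v)$ uniformly.
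\end{proof}

The following lemma turns uniform entry times into a decay estimate. Arguments of this kind are standard \cite{SW,MW}. We give a version that serves for both ISS and iISS.

\begin{lemma}\label{assemble}
Let $N(u)$ denote either $\|u\|_\infty$ or the $\rho$-energy of $u$ for some $\rho\in\K$. Suppose that \eqref{sys} is 0-input stable and satisfies the following conditions.
\begin{enumerate}[label=(\alph*)]
\item $M(R):=\sup\{\|x_t\|:t\ge0,\ \|\varphi\|\le R,\ N(u)\le R\}$ is finite for each $R$.
\item There is $\gamma\in\K$ with the following property. For all $R,s>0$ there is $T$ such that each solution with $\|\varphi\|\le R$ and $N(u)\le s$ has $\|x_t\|\le\gamma(s)$ for some $t\in[1,T]$.
\item As $N(u)\to0$, $x_t(\varphi,u)-x_t(\varphi,0)\to0$ uniformly for bounded $t$ and $\|\varphi\|$.
\end{enumerate}
Then there are $\beta\in\mathcal{KL}$ and $\Gamma\in\K_\infty$ such that $\|x_t\|\le\beta(\|\varphi\|,t)+\Gamma(N(u))$ whenever $N(u)<\infty$.
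\end{lemma}

\begin{proof}
We may assume that $\gamma(s)\ge s$. Note that $N$ does not increase when a solution is restarted at a later time.

Given $\varepsilon>0$, choose $\delta>0$ such that unforced solutions with $\|\varphi\|\le\delta$ stay in the ball of radius $\varepsilon$. Choose $s>0$ with $\gamma(s)\le\delta$, and take $T$ from (b) with $R=\delta$. If $\|\varphi\|\le\delta$ and $N(u)$ is small enough, the solution stays in the ball of radius $2\varepsilon$ on $[0,T]$ by (c). By (b), it is back in the ball of radius $\delta$ at some $t\in[1,T]$. Iterating shows that $M(R)\to0$ as $R\to0$. Hence there is $a\in\K_\infty$ with
\begin{equation}\label{gs}
\|x_t\|\le a(\max\{\|\varphi\|,N(u)\}).
\end{equation}

Put $\Gamma(s):=a(\gamma(2s))$. Let $b(R,t)$ be the supremum of the positive part of $\|x_{t'}\|-\Gamma(N(u))$ over $t'\ge t$, $\|\varphi\|\le R$ and $N(u)<\infty$. By \eqref{gs}, $b(R,t)\le a(R)$, and inputs with $N(u)\ge R$ do not contribute.

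Let $s_i:=2^{-i}R$. By (b) and \eqref{gs}, there is $T_i$ such that $\|x_t\|\le a(\gamma(s_i))$ for $t\ge T_i$, $\|\varphi\|\le R$ and $N(u)\le s_i$. This bound is at most $\Gamma(N(u))$ if $N(u)>s_{i+1}$. Thus $b(R,t)\le a(\gamma(s_I))$ for $t\ge\max_{i\le I}T_i$, and so $b(R,t)\to0$ as $t\to\infty$. The function
\[
\beta(R,t):=Re^{-t}+\int_1^2\!\!\int_{t-1}^tb(\theta R,\max\{t',0\})\,dt'\,d\theta
\]
is of class $\mathcal{KL}$ and dominates $b$.
\end{proof}

Now assume IV, and let $\gamma_0$ be the gain in the limit property. We apply Lemma \ref{assemble} with $N(u)=\|u\|_\infty$. Condition (a) is uniform boundedness, and (c) follows from Gronwall's inequality.

Suppose that (b) fails for $\gamma:=2\gamma_0$ and some $R,s>0$. Let $U$ be the closed ball of radius $s$, let $h:=\Delta+1$, and let $M_0:=M(\max\{R,s\})$. In $\X\times\Lambda(U,h)$, define
\begin{align*}
S&:=\{(\varphi,\mu):2\gamma_0(s)\le\|x_t(\varphi,\mu)\|\le M_0\text{ for all }t\in[0,h]\},\\
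O&:=\{(\varphi,\mu):\|x_t(\varphi,\mu)\|>\tfrac32\gamma_0(s)\text{ for all }t\in[0,h]\}.
\end{align*}
By Lemma \ref{reg}, $\Phi$ is regular, $S$ is closed and bounded, and $O\supset S$ is open. Since (b) fails, $S$ contains arbitrarily long orbits.

Apply Theorem \ref{relax} with the ordinary inputs as $\Lambda_0$, and concatenate the inputs of the resulting orbit. This gives a solution with $\|u\|_\infty\le s$ and $\inf_t\|x_t\|\ge\frac32\gamma_0(s)$, contrary to the limit property. Thus (b) holds, and \eqref{sys} is ISS. \qed

\subsection{Proof of Theorem \ref{relax}}\label{s32}

The proof draws on several ideas from dynamical systems. Maximal rates of volume growth, and trajectories that attain them, appear in the dimension theory of attractors \cite{EFT}. Volumes in Banach spaces are measured by determinants, as in \cite{GTQ}. Step 2 is an argument of Pliss type. Steps 3 and 4 follow the Lyapunov--Perron method, and the H\"older condition plays the role that it has in the stable manifold theorems of \cite{Ruelle,Mane}. No result from these papers is needed.

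Let $S'$ be the set of $(x,\lambda)\in S$ with $x\in\overline{\Phi(S)}$. It is compact by (R2) and contains arbitrarily long orbits. By a diagonal argument, the set $\Omega$ of infinite orbits in $S'$ is nonempty. It is compact in the product topology, and the shift maps it into itself. For $\omega=(x_k,\lambda_k)_k\in\Omega$, write
\[
B_k:=D\Phi(x_k,\lambda_k),\qquad B_{n,k}:=B_{n-1}\cdots B_k,\qquad B_{k,k}:=I .
\]
By (R2), all the operators $B_k$, for all $\omega$, map the unit ball into one compact set $K_0$. Let $L$ and $\alpha$ be as in (R3) for the projection of $S'$ onto $X$.

\medskip\noindent\emph{Step 1: choice of a dimension.}
For a tuple $e=(e_1,\dots,e_q)$ in $X$, define
\[
\vol(e):=\sup\{|\det(\ell_i(e_j))_{i,j}|:\ell_i\in X^*,\ \|\ell_i\|\le1\},
\]
with $\vol(e):=1$ if $q=0$. This function is continuous, and it is positive exactly on independent tuples. A change of basis of $\spn e$ multiplies it by the absolute value of the determinant of that change. Moreover,
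\begin{equation}\label{vol}
\vol(e)\dist(y,\spn e)\le\vol(e,y)\le(q+1)\vol(e)\|y\| .
\end{equation}
For the first inequality, take $\ell_{q+1}$ vanishing on $\spn e$ with $\ell_{q+1}(y)=\dist(y,\spn e)$. For the second, expand along the last column.

By Auerbach's lemma and the Hahn--Banach theorem, every $q$-dimensional subspace has a basis of unit vectors with biorthogonal functionals of norm one. Such a basis has volume at least one, and it yields a projection of norm at most $q$ onto the subspace.

Let $W_q(n)$ be the smallest number such that
\[
\vol(B_{n,0}e)\le W_q(n)\vol(e)
\]
for all $\omega\in\Omega$ and all $q$-tuples $e$. Cover $K_0$ by $J$ balls of radius $1/4$. By induction, $B_{n,0}$ maps the unit ball into a union of $J^n$ balls of radius $4^{-n}$. For unit vectors $e_j$, apply $(\ell_1,\dots,\ell_q)\circ B_{n,0}$ to the set $\{\sum_jt_je_j:|t_j|\le1/q\}$, which lies in the unit ball. Comparing Lebesgue measures in $\R^q$ gives
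\[
(2/q)^q\,|\det(\ell_i(B_{n,0}e_j))|\le J^n(2\cdot4^{-n})^q .
\]
Using Auerbach bases, we obtain $W_q(n)\le q^qJ^n4^{-qn}$.

The sequence $W_q$ is submultiplicative, so
\[
r_q:=\lim_{n\to\infty}W_q(n)^{1/n}=\inf_{n\ge1}W_q(n)^{1/n}
\]
exists. We have $r_0=1$ and $r_q\le J4^{-q}$. Let $d\ge0$ be the \emph{smallest} maximizer of $q\mapsto2^qr_q$, and put $r:=r_d>0$. Then $r_{d+1}\le r/2$, and $r_{d-1}<2r$ if $d\ge1$.

Choose $\kappa>1$ so close to one that
\[
\tau:=(\kappa^4/2)^{1+\alpha}<1/2\qquad\text{and}\qquad\kappa^5r_{d-1}\le2r .
\]
Here and below, statements involving $d-1$ are omitted if $d=0$. For all $n$,
\begin{equation}\label{upper}
\begin{gathered}
W_d(n)\le C(\kappa r)^n,\qquad W_{d+1}(n)\le C(\kappa r/2)^n,\\
W_{d-1}(n)\le C(2\kappa^{-4}r)^n .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: choice of an orbit.}
We claim that there are $\omega\in\Omega$ and a $d$-tuple $e$ such that
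\begin{equation}\label{lower}
v_n:=\vol(B_{n,0}e)\ge c\,(r/\kappa)^n\qquad\text{for all }n\ge0 .
\end{equation}
If $d=0$, any $\omega$ will do. Let $d\ge1$. Since $W_d(N)\ge r^N$, for each $N$ there are an orbit and a tuple with $v_N\ge\frac12r^Nv_0>0$. Let $j\in\{0,\dots,N\}$ minimize $v_j(\kappa/r)^j$. Then $v_{j+n}\ge(r/\kappa)^nv_j$ for $n\le N-j$. Also
\[
\tfrac12\kappa^N\le\frac{v_N(\kappa/r)^N}{v_j(\kappa/r)^j}\le\big(W_d(1)\kappa/r\big)^{N-j},
\]
so $N-j\to\infty$ as $N\to\infty$.

Take an Auerbach basis of $\spn B_{j,0}e$, and let $e^N$ be its image under $B_j$. Let $\omega^N$ be the orbit shifted by $j+1$ steps. The entries of $e^N$ lie in $K_0$, and along $\omega^N$ we have
\[
\vol(B_{n,0}e^N)\ge(r/\kappa)^{n+1}\qquad\text{for }n<N-j .
\]
A subsequence of $(\omega^N,e^N)$ converges. By (R1) and the uniform bound on the operators $B_k$, its limit satisfies \eqref{lower}.

\medskip\noindent\emph{Step 3: the linear equation.}
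Fix this orbit and put $F_n:=\spn B_{n,0}e$. Each $B_n$ maps $F_n$ isomorphically onto $F_{n+1}$. By \eqref{upper} and \eqref{lower},
\[
v_k/v_n\le C\kappa^{k+n}r^{k-n}.
\]
For $k\le n$ and $y\in X$, inequality \eqref{vol} gives
\[
v_n\dist(B_{n,k}y,F_n)\le W_{d+1}(n-k)(d+1)v_k\|y\|.
\]
Therefore
\begin{equation}\label{fwd}
\dist(B_{n,k}y,F_n)\le C\kappa^{2n}2^{k-n}\|y\|,\qquad y\in X .
\end{equation}

Now let $y\in F_k$ be nonzero. Choose a functional of norm one whose value at $y$ is $\|y\|$, and let $e'$ be a basis of its kernel in $F_k$. Then $\dist(y,\spn e')=\|y\|$, and \eqref{vol} gives
\[
\frac{v_n}{v_k}=\frac{\vol(B_{n,k}e',B_{n,k}y)}{\vol(e',y)}\le d\,W_{d-1}(n-k)\frac{\|B_{n,k}y\|}{\|y\|}.
\]
Therefore
\begin{equation}\label{bwd}
\|y\|\le C\kappa^{5k-3n}2^{n-k}\|B_{n,k}y\|,\qquad y\in F_k .
\end{equation}

Let $\eta>0$, and let $g=(g_k)$ be a sequence with $\|g_k\|\le\eta\tau^k$. We solve
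\begin{equation}\label{lin}
z_{n+1}=B_nz_n+g_n
\end{equation}
forward in time modulo $F_n$, and backward in time within $F_n$. Fix projections $P_n$ onto $F_n$ of norm at most $d$, so that $\|(I-P_n)y\|\le(d+1)\dist(y,F_n)$. Put
\[
y_n:=\sum_{k<n}B_{n,k+1}g_k,\qquad s_n:=(I-P_n)y_n,\qquad b_n:=B_ns_n+g_n-s_{n+1}.
\]
Then $b_n=P_{n+1}y_{n+1}-B_nP_ny_n$ belongs to $F_{n+1}$. Since $2\tau<1$, \eqref{fwd} gives
\[
\|s_n\|+\|b_n\|\le C\eta(\kappa^2/2)^n.
\]
Next put
\[
p_n:=-\sum_{j\ge n}(B_{j+1,n}|_{F_n})^{-1}b_j .
\]
By \eqref{bwd}, the $j$th term has norm at most $C\eta\,2^{-n}\kappa^{5n-j}$. So the series converges, and $p_{n+1}=B_np_n+b_n$. Hence $z_n(g):=s_n+p_n$ solves \eqref{lin}, and
\begin{equation}\label{zbound}
\|z_n(g)\|\le C_1\eta(\kappa^4/2)^n ,
\end{equation}
where $C_1$ does not depend on $\eta$, $g$ or $n$.

The series converges uniformly in $g$, and each term depends continuously on finitely many $g_k$. Thus $z_n$ is continuous on $\{g:\|g_k\|\le\eta\tau^k\text{ for all }k\}$ in the product topology.

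\medskip\noindent\emph{Step 4: the nonlinear equation.}
Since $S'$ is compact, there is $\delta\in(0,1]$ such that $(x+z,\lambda')\in O$ whenever $(x,\lambda)\in S'$, $\|z\|\le\delta$ and $\dist(\lambda,\lambda')\le\delta$. Choose $\eta>0$ with
\[
C_1\eta\le\delta,\qquad L(C_1\eta)^{1+\alpha}\le\eta/2 .
\]
By (R2) and Mazur's theorem, there is a compact convex set $K\subset X$ that contains all the vectors
\[
\Phi(x+z,\lambda')-\Phi(x,\lambda)-D\Phi(x,\lambda)z
\]
with $(x,\lambda)\in S'$, $\lambda'\in\Lambda$ and $\|z\|\le1$. In particular $0\in K$. The set
\[
\mathcal G:=\{g:g_k\in K\text{ and }\|g_k\|\le\eta\tau^k\text{ for all }k\}
\]
is nonempty, convex, and compact in the product topology.

Each set $z_n(\mathcal G)$ is compact. We can therefore choose $\lambda_n'\in\Lambda_0$, within distance $\delta$ of $\lambda_n$, such that
\[
\|\Phi(x_n+z,\lambda_n')-\Phi(x_n+z,\lambda_n)\|\le\tfrac12\eta\tau^n\qquad\text{for all }z\in z_n(\mathcal G).
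\]
Define a continuous map $\Psi$ on $\mathcal G$ by
\[
\Psi(g)_n:=\Phi(x_n+z_n(g),\lambda_n')-x_{n+1}-B_nz_n(g).
\]
Then $\Psi(g)_n\in K$. By (R3), \eqref{zbound} and the definition of $\tau$,
\[
\|\Psi(g)_n\|\le\tfrac12\eta\tau^n+L(C_1\eta)^{1+\alpha}\tau^n\le\eta\tau^n .
\]
So $\Psi$ maps $\mathcal G$ into itself, and the Schauder--Tychonoff theorem gives a fixed point $g$. By \eqref{lin},
\[
x_{n+1}+z_{n+1}(g)=\Phi(x_n+z_n(g),\lambda_n').
\]
Thus $(x_n+z_n(g),\lambda'_n)_{n\ge0}$ is an infinite orbit in $O$ with all $\lambda_n'\in\Lambda_0$. \qed

\subsection{Proof of 1$\Rightarrow$2 in Theorem \ref{iiss}}\label{s33}

Consider a system that satisfies the hypotheses in statement 2. By statement 1, every input with $\|u\|_1<\infty$ has finite $\sigma$-energy, since inputs are bounded.

We use the following compactness property, with $h:=\Delta+1$. Let $x^j$ be solutions whose initial states are bounded and whose inputs satisfy $\|u^j\|_\infty\le R$. By item 1 of Lemma \ref{reg} and a diagonal argument, a subsequence of $x^j(h+\cdot)$ converges locally uniformly to a relaxed solution. Since the system is input-affine, the limit is the ordinary solution for the mean input $\bar u(t):=\int v\,\mu_t(dv)$. Moreover, $\|\bar u\|_1\le\limsup_j\|u^j\|_1$.

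First let $\|u\|_1<\infty$, and choose $t_j\to\infty$ such that $x_{t_j}$ is bounded. The solutions restarted at $t_j$ have, in the above sense, a limit with zero input. That limit tends to zero, so $\liminf_{t\to\infty}\|x_t\|=0$.

It follows that for all $R,\varepsilon>0$ there is $T(R,\varepsilon)$ such that
\begin{equation}\label{entry}
\|\varphi\|,\ \|u\|_\infty,\ \|u\|_1\le R\quad\Longrightarrow\quad\min_{1\le t\le T(R,\varepsilon)}\|x_t\|<\varepsilon .
\end{equation}
Otherwise the compactness property would give a solution with integrable input and $\|x_t\|\ge\varepsilon$ for all $t$.

Next we remove the bound on $\|u\|_\infty$. Let $R\ge2$ be an integer and let $\|\varphi\|\le R$. Let $\tilde u$ equal $u$ where $|u|\le R$ and vanish elsewhere, and put $\tilde x_t:=x_t(\varphi,\tilde u)$. By robust forward completeness, $\tilde x$ has a bound on $[0,T(R,1)]$ that depends only on $R$. On this interval, as long as $\|x_t-\tilde x_t\|\le1$, the affine structure and Gronwall's inequality give
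\begin{equation}\label{trunc}
\|x_t-\tilde x_t\|\le C_R\int_{\{|u|>R\}}|u(s)|\,ds ,
\end{equation}
where $C_R$ depends only on $R$.

Choose $\rho\in\K_\infty$ such that $\rho(s)\ge s$ for all $s$, and $\rho(s)\ge2RC_Rs$ for all integers $R\ge2$ and all $s>R$. Let $N(u)$ be the $\rho$-energy. If $N(u)\le R$, then the right side of \eqref{trunc} is at most $1/2$, and \eqref{entry} applies to $\tilde u$. So $x$ has a bound on $[0,T(R,1)]$ that depends only on $R$, and $\|x_t\|\le2\le R$ at some $t\in[1,T(R,1)]$. Iteration proves condition (a) of Lemma \ref{assemble}. Condition (c) follows from (a), Gronwall's inequality and $\|u\|_1\le N(u)$.

To prove (b), fix $R,s>0$. By (a), the solutions in question stay in a ball of some radius $R'$. Put $T':=T(R',s/2)$, and apply \eqref{entry} with zero input. Together with (c), this gives $\delta>0$ such that $\|x_t\|\le s$ at some time in $[t_0+1,t_0+T']$ whenever the $\rho$-energy on $[t_0,t_0+T']$ is at most $\delta$. One of the first $\lceil s/\delta\rceil$ consecutive intervals of length $T'$ has energy at most $\delta$. Hence (b) holds with $\gamma(s)=s$.

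Lemma \ref{assemble} and causality now give iISS. \qed

\section{Counterexamples}\label{s4}

Both constructions use the delay to overwrite a state variable in finite time, as in act-and-wait control \cite{Insperger}. Fix a smooth function $b_0$ that is positive on $(0,1)$, vanishes elsewhere, and has integral one. Suppose that $z$ is constant on $[-1,0]$ and that, on $[0,1]$,
\[
\dot z(t)=b_0(t)\big(H(z(t-1))-z(t-1)+e(t)\big).
\]
Then
\begin{equation}\label{overwrite}
z(1)=H(z(0))+\int_0^1b_0(t)e(t)\,dt .
\end{equation}
The map $H$ need not be invertible.

Fix also a smooth compactly supported function $\varsigma$ that equals the identity on $[-4,4]$. For a scalar state variable $z$, write $\tilde z(t):=\varsigma(z(t-1))$. In both systems, the input enters only through the equation
\begin{equation}\label{filter}
\dot q=-q+\Theta(u),\qquad\Theta(u):=\big(\sin^2\tfrac{\pi u}{2},\ \sin\tfrac{\pi u}{2}\big),
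\end{equation}
where $q=(q_1,q_2)\in\R^2$. Note that $|\Theta(u)|\le3|u|$. The vectors $(\varepsilon,0)$ with $0<\varepsilon\le1$ are averages of values of $\Theta$, but they are not values of $\Theta$.

\subsection{Proof of Item 1 of Theorem \ref{counter}}

The state is $(q,\eta,y)\in\R^2\times\R^6\times\R$, where $\eta=(c_1,c_2,w,z)\in\mathbb C^2\times\R^2$. Let $\varrho$ be the distance from $(q,\eta)$ to the torus
\[
\mathbb T:=\{q=(1,0),\ |c_1|=|c_2|=1,\ w=z=0\}.
\]
Choose smooth functions $\chi$ and $g$ of $(q,\eta)$, with values in $[0,1]$, as follows. The function $\chi$ equals one where $\varrho\le1/8$ and zero where $\varrho\ge1/4$. The function $g$ equals zero on $\mathbb T$ and one where $\varrho\ge1/16$.

For $c\ne0$, put $b(c):=b_0(\pi^{-1}\arg c)$ with $\arg c\in(-\pi,\pi]$. Let $\psi\in C^1(\R)$ satisfy
\[
\psi(0)=0,\qquad\psi(v)=\frac{|v|}{\ln(1/|v|)}\quad\text{for }0<|v|\le1/8 .
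\]
The system consists of \eqref{filter} and
\[
\dot\eta=\chi G-(1-\chi)\eta,\qquad\dot y=-g\tanh y,
\]
where
\[
G:=\begin{pmatrix}
i\pi c_1\\
i\pi\sqrt2\,b(-c_1)\,c_2\\
b(c_1)\big(\psi(\tilde w)-\tilde w+q_2^2\big)\\
b(c_1)\big(200(\operatorname{Im}c_2)^2\tilde z+\psi(\tilde z)+\tilde w-\tilde z\big)
\end{pmatrix}
\]
and $\chi G:=0$ where $\chi=0$. The right-hand side is $C^1$, is globally Lipschitz, and vanishes at the origin.

The term $\chi(G+\eta)$ is bounded and vanishes unless $|q|\ge3/4$. Hence $|\dot\eta+\eta|\le C|q|$, and the $(q,\eta)$-subsystem is ISS. Since
\[
\sinh y(t)=\exp\Big(-\int_0^tg\,ds\Big)\sinh y(0),
\]
the whole system is globally stable.

We claim that along every solution, $\varrho>1/8$ at arbitrarily large times. Since $\varrho$ is Lipschitz in time, the claim gives $\int_0^\infty g\,ds=\infty$. Then $y(t)\to0$, and the asymptotic gain property follows.

Suppose instead that $\varrho\le1/8$ for all large $t$. Then eventually $\chi=1$, the variable $c_1$ rotates with period two, and $|c_2|\in[7/8,9/8]$ is constant. Choose a large $t_0$ with $\arg c_1(t_0)=0$, and let $w_k,z_k$ be the values of $w,z$ at $t_k:=t_0+2k$.

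On $[t_k-1,t_k]$, the variables $w$ and $z$ are constant, and $c_2$ turns by the angle $\pi\sqrt2$. On $[t_k,t_k+1]$, $c_2$ is constant. As in \eqref{overwrite},
\begin{equation}\label{rec}
w_{k+1}=\psi(w_k)+e_k,\qquad z_{k+1}=a_kz_k+\psi(z_k)+w_k ,
\end{equation}
where
\[
e_k=\int_0^1b_0(t)q_2(t_k+t)^2dt,\qquad a_k=200|c_2|^2\sin^2(\pi\theta_k),
\]
and $\theta_k=\theta_0+k\sqrt2$ for some $\theta_0\in\R$.

If $e_k=0$, then $q_2=0$ on $[t_k,t_k+1]$, so $\Theta(u)=0$ almost everywhere there. Then $q_1$ is multiplied by $e^{-1}$ over this interval, which is incompatible with $q_1\in[7/8,9/8]$. Hence $e_k>0$ for all $k$, and $w_k>0$ for $k\ge1$.

The numbers $L_k:=\ln(1/w_k)$ satisfy $L_{k+1}\le L_k+\ln L_k$. By concavity, $L_{k+1}^{2/3}\le L_k^{2/3}+2$. Therefore
\begin{equation}\label{Lk}
L_k\le Ck^{3/2}.
\end{equation}

\emph{Case 1: $z_k<0$ for all $k\ge1$.} By \eqref{rec}, $a_k|z_k|>\psi(z_k)+w_k$. Since $a_k<400$, we get $|z_k|>w_k/400$. Then \eqref{Lk} gives
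\[
a_k>\frac1{\ln(1/|z_k|)}\ge ck^{-3/2}.
\]
On the other hand, for every $\theta_0$ there are infinitely many $k\ge1$ with $\dist(\theta_0+k\sqrt2,\mathbb Z)<3/k$ \cite[Theorem 440]{HW}. For these, $a_k\le Ck^{-2}$. This is a contradiction.

\emph{Case 2: $z_k\ge0$ for some $k\ge1$.} For $j>k$, we have $z_j\ge w_{j-1}>0$. By \eqref{rec} and \eqref{Lk},
\[
z_{j+1}\ge\max\{a_j,\ cj^{-3/2}\}\,z_j .
\]
Consider the $N$ indices $j=k+1,\dots,k+N$. Since $\dist(n\sqrt2,\mathbb Z)\ge1/(4n)$ for $n\ge1$, the corresponding points $\theta_j$ are $1/(4N)$-separated modulo one. Order them by their distance to $\mathbb Z$. The point in position $l+1$ has distance at least $l/(8N)$, so its multiplier satisfies
\[
a_j\ge600\dist(\theta_j,\mathbb Z)^2\ge9(l/N)^2 .
\]
For the point in the first position we use the bound $cj^{-3/2}$. Since $\prod_{l=1}^{N-1}(l/N)\ge e^{-N}$ and $9>e^2$,
\[
z_{k+N+1}\ge c(k+N)^{-3/2}\,9^{N-1}e^{-2N}z_{k+1}\to\infty\quad\text{as }N\to\infty .
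\]
This contradicts $|z_j|\le1/8$, and the claim is proved.

Finally, consider the relaxed input that gives weight $1/2$ to each of $\pm1$. For every $R>0$, it has a solution with $(q,\eta)\in\mathbb T$ and $y\equiv R$. By Lemma \ref{reg}, for every $T$ there is an ordinary input with $|u|=1$ whose solution, from the same initial state, has $y(T)\ge R-1$. An ISS estimate would give $R-1\le\gamma(1)$ for all $R$. Hence the system is not ISS. \qed

\begin{remark}
Replacing $\psi(v)$ by $|v|^{1+\alpha}$, with $0<\alpha\le1$, leaves the system globally stable and not ISS. By Theorem \ref{main}, it must then lose the limit property. This sensitivity to the H\"older condition parallels Pugh's example in nonuniformly hyperbolic dynamics \cite{Pugh}.
\end{remark}

\subsection{Proof of Item 2 of Theorem \ref{counter}}\label{s42}

The state is $(p,\xi,z,q)\in\R^3\times\R^2$. For $i=1,\dots,4$, let
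\[
O_i:=\{(p,\xi,z):p\ge i,\ \xi\ge i,\ |z|\le5-i\}.
\]
Choose the following smooth functions with values in $[0,1]$ and with bounded derivatives of every order:
\begin{itemize}
\item $\chi_0(p,\xi,z)$, equal to one on $O_2$ and to zero outside $O_1$;
\item $\chi_1(p,\xi,z)$, equal to one on $O_4$ and to zero outside $O_3$;
\item $a(\xi)$, equal to zero within distance one of $\{4^k:k\ge2\}$ and to one at distance at least two from this set;
\item $m_0(\xi)$, equal to one on $[0,1]$ and to zero outside $[-1,2]$.
\end{itemize}
Let $(\varepsilon_k)_{k\ge2}$ be any summable sequence in $(0,1]$, and put
\begin{gather*}
b(\xi):=\sum_{k\ge2}b_0(\xi-4^k),\qquad m(\xi):=\sum_{k\ge2}\varepsilon_km_0(\xi-4^k),\\
q^*(\xi):=\Big(\int_{-\infty}^\xi e^{s-\xi}m(s)\,ds,\ 0\Big).
\end{gather*}
The system consists of \eqref{filter} and
\begin{align*}
\dot p&=-(1-\chi_1)\tanh p,\\
\dot\xi&=\chi_0-(1-\chi_0)\tanh\xi,\\
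\dot z&=\chi_0\Big[a(\xi)z+b(\xi)\big(\tilde z^2-\tilde z+\tanh(|q-q^*(\xi)|^2)\big)\Big]-(1-\chi_0)\tanh z .
\end{align*}
The right-hand side is $C^\infty$, is globally Lipschitz, and vanishes at the origin. If $|p(0)|<1$, then $\chi_0=\chi_1=0$ for all time, so the system is 0-input stable.

The velocity of $(p,\xi,z)$ is bounded. Hence, if this triple lies outside $O_2$ at arbitrarily large times, then it spends infinite time outside $O_3$. In that case $p\to0$, so eventually $\chi_0=0$, and $(p,\xi,z)\to0$.

Suppose instead that the triple remains in $O_2$ from some time on. Then eventually $\dot\xi=1$. For large $k$, the variable $z$ has a constant value $z_k$ while $\xi\in[4^k-1,4^k]$. By \eqref{overwrite}, it equals $z_k^2+e_k$ when $\xi=4^k+1$. Here $e_k\ge0$, and $e_k=0$ only if $q=q^*(\xi)$ throughout $\xi\in[4^k,4^k+1]$. The integral of $a$ over $[4^k,4^{k+1}]$ is at least $4^k$, so
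\[
z_{k+1}\ge\exp(4^k)\,(z_k^2+e_k).
\]
If $e_k>0$ for one such $k$, then $z_j>0$ for all $j>k$, and
\[
2^{-j-1}\ln z_{j+1}\ge2^{-j}\ln z_j+2^{j-1}.
\]
This contradicts $|z_j|\le3$. So $e_k=0$ for all large $k$. Differentiating $q=q^*(\xi)$ gives, for all large $k$,
\begin{equation}\label{forced}
\Theta(u(t))=(\varepsilon_k,0)\quad\text{for almost all $t$ with }\xi(t)\in[4^k,4^k+1].
\end{equation}

Since $\Theta$ does not take these values, every solution has $(p,\xi,z)\to0$. By \eqref{filter}, the system is 0-GAS and has the asymptotic gain $\gamma(s)=3s$. If $u$ has finite $\sigma$-energy for some $\sigma\in\K$, then $\{t:|u(t)|>\varepsilon\}$ has finite measure for each $\varepsilon>0$. In that case $q\to0$ as well.

Now take the constant initial history $(p,\xi,z,q)=(4,4,0,0)$. Consider the relaxed input that gives weight $\frac12m(4+t)$ to each of $\pm1$, and the remaining weight to $0$. Its solution is
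\begin{equation}\label{diverge}
p=4,\qquad\xi=4+t,\qquad z=0,\qquad q=q^*(\xi).
\end{equation}
Apply Lemma \ref{reg} with $U=\{-1,0,1\}$. For each $T>1$, we obtain an ordinary $U$-valued input, vanishing after time $T$, such that
\[
\xi(T)\ge T,\qquad\|u\|_1\le1+3\sum_k\varepsilon_k .
\]
These inputs are bounded by one. For any $\rho\in\K$, their $\rho$-energies equal $\rho(1)\|u\|_1$ and are bounded independently of $T$. The initial state is fixed, so the system is neither ISS nor iISS. \qed

\subsection{Proof of 2$\Rightarrow$1 in Theorem \ref{iiss}}

Suppose that statement 1 fails. For $j\ge1$, choose $s_j\in(0,2^{-j}]$ with $\sigma(s_j)\ge2^js_j$. Form the sequence $(\varepsilon_k)$ by repeating each $s_j$ exactly $\lceil2^{-j}/s_j\rceil$ times. Then
\[
\sum_k\varepsilon_k<\infty,\qquad\sum_k\sigma(\varepsilon_k)=\infty .
\]
Use this sequence in Section \ref{s42}, and replace $\Theta(u)$ by $(u,0)$. The new system is input-affine, $C^\infty$, globally Lipschitz and 0-input stable.

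Condition \eqref{forced} now forces infinite $\sigma$-energy. Hence every solution with an input of finite $\sigma$-energy converges to zero. The relaxed solution \eqref{diverge} persists if the weight $m(4+t)$ is placed on $u=1$. As before, the system is not iISS, so statement 2 fails. \qed

\begin{remark}
These examples can be viewed as hybrid systems with memory whose jump set is empty. In Section \ref{s42}, every solution is bounded and enters the ball of radius two, yet the solutions from one initial state with $|u|\le1$ have no common bound. Thus the boundedness lemma in \cite[Section 3.2]{WLR}, read as a uniform bound, does not hold without convexity. Input-affine systems do satisfy the convexity hypothesis of \cite{WLR}. Theorem \ref{iiss} shows that this hypothesis is not sufficient either, if only solutions with inputs of finite energy are required to be bounded.
\end{remark}

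\section{Conclusion}

For time-delay systems and semilinear equations with a compact semigroup, global stability and asymptotic gain characterize ISS under the H\"older condition of Assumption \ref{hol}, without convexity. The characterization fails for $C^1$ delay systems. The finite-dimensional characterizations of ISS and iISS that assume only zero-input stability fail even for $C^\infty$ delay systems. The criterion for iISS survives for robustly forward complete input-affine systems exactly when the energy gain is $O(s)$ at the origin.

Two questions remain open. One is the exact modulus of continuity of $Df$ that Theorem \ref{main} requires. The other is its extension to state-triggered jumps, for which the solution map is generally not differentiable.

\end{document}
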